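# Online Stochastic Convex Programming against an Opponent: Random Order Is Harder than I.I.D.

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online convex programming and online packing are known to have the same optimal guarantees under i.i.d. input and under random order. We ask whether this survives a small amount of adaptivity. Each request comes in $k$ versions, and an opponent decides on arrival which version is presented, as in Blackwell's approachability. With i.i.d. input the opponent does not change the optimal rates. In random order, two versions change them.

The optimal average regret in Euclidean space of unrestricted dimension goes from $T^{-1/2}$ to $\Theta((\log k/T)^{1/3})$, and we determine it up to constants as a function of $T$, $k$ and the dimension. For packing with $d$ resources, the budget needed for a competitive ratio of $1-\epsilon$ goes from $\Theta(\log d/\epsilon^2)$ to $\Theta(d/\epsilon^2)$. The fast primal-dual algorithms of Agrawal and Devanur attain both new bounds.

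## 1 Introduction

In online stochastic convex programming, introduced by Agrawal and Devanur [2], sets of vectors arrive one at a time. The algorithm picks a vector from each set and is judged by the average of its picks. A set might list the ad configurations available for a page view, with the coordinates recording what each advertiser receives.

One message of [2] is that it hardly matters whether requests are sampled with replacement (the IID model) or without (the random permutation, or RP, model). The same algorithm has average regret of order $T^{-1/2}$ in both. For packing, budgets of order $\log d/\epsilon^2$ give a competitive ratio of $1-\epsilon$ in both [2, 9, 11, 14].

These RP results assume that the content of every request is fixed before the order is drawn. Often a little of it is decided later. A page may load in one of two layouts, or an upstream exchange may withhold a slot after watching the morning's traffic. We model this by giving each request $k$ *versions* and letting an opponent choose one on arrival. Every fixed choice of versions is an ordinary instance, and we ask only to compete with the worst of them.

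The model joins the problem of [2] with Blackwell's approachability [7], which [2] points to as a close relative. It suggests the following question.

> Are sampling with and without replacement still equivalent in the presence of an opponent?

They are not. For $k=2$, the table gives the optimal average regret in Euclidean space of unrestricted dimension, followed by the budget needed for packing.

| | versions fixed in advance | versions chosen on arrival |
|---|---|---|
| IID | $T^{-1/2}$, $\ \log d/\epsilon^2$ | $T^{-1/2}$, $\ \log d/\epsilon^2$ |
| RP | $T^{-1/2}$, $\ \log d/\epsilon^2$ | $\mathbf{T^{-1/3}}$, $\ \mathbf{d/\epsilon^2}$ |

The last entry is the new one. Its lower bounds come from the fact that, in random order, the past reveals which requests are gone. With one bit per request, the opponent can push the average by about $1/\sqrt m$ in any of $2^{\Omega(m)}$ directions. We arrange that each push can be cancelled, but only with the help of its own group of about $T/\sqrt m$ requests. For $m\approx T^{2/3}$, some group is noticeably depleted at half time, and the opponent pushes in that direction.

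The upper bounds need a new analysis. The proof in [2] compares the algorithm with one fixed offline solution, and here no such solution exists. In dual terms, a request contributes a maximum of $k$ concave functions, which need not be concave. Uniform convergence for such functions costs about $\sqrt{d/T}$, which is vacuous in high dimension. We use the online learner a second time, inside the analysis, to approximate these functions from above only.

Our contributions are the following.

1. We determine the optimal RP regret against an opponent in the Euclidean norm, with no logarithmic gap. The upper bound extends to every norm and to general vector-valued games.
2. We determine the optimal RP competitive ratio for packing against an opponent. The required budget is exponentially larger than in the IID model.
3. We prove a dimension-free bound on how far sampling can inflate the optimum of an average of maxima of concave functions.

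### 1.1 Other Related Work

The IID row of the table is essentially known, and we include its short proof for comparison. For regret it is Blackwell's theorem with a chance move, in the online learning form of Abernethy, Bartlett and Hazan [1]. For packing it is in the spirit of the adversarial stochastic input model of Devanur, Jain, Sivan and Wilkens [9].

The optimal RP ratio without an opponent is due to Kesselheim et al. [14]. Agrawal and Devanur [2] and Gupta and Molinaro [11] obtained it through online learning. An earlier algorithm of Agrawal, Wang and Ye [3] needed budgets roughly linear in $d$. Our lower bound shows that an opponent makes this dependence necessary. Robust secretary models such as [4] add corrupted requests to a fixed random-order instance, which continues to define the benchmark. In our model the opponent has a say in every request.

Bernasconi et al. [6] show that a particular IID learning algorithm can fail in random order, but that optimal rates essentially agree for several learning problems. Koren et al. [15] separate the two sampling schemes for stochastic gradient descent. Our separations hold for all algorithms. We know of no earlier treatment of approachability in random order.

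Several of our tools are borrowed. Attaching nearly orthogonal directions to subsets of the data comes from lower bounds for empirical risk minimization [10, 17]. Complementary pairs of resources appear in the lower bound of [3]. Building a cover by enumerating the runs of an online learner is in Zhang [19]. The observation that a nonnegative gap with small mean has small variance drives the analysis of Carmon, Livni and Yehudayoff [8].

### 1.2 Organization

Section 2 gives the model and results, and Section 3 the background. Section 4 proves the lower bound, already for feasibility. Section 5 proves the matching upper bound for general objectives. Section 6 treats packing. Three standard probabilistic facts are in Appendix A.

## 2 Problem definition and main results

Fix a norm $\|\cdot\|$ on $\mathbb R^d$ with unit ball $\mathbb B$. Throughout, $\log$ is base 2 and $C$ denotes an absolute constant that may change from line to line.

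**Definition 1 [Online convex programming with $k$ versions].** An instance consists of a concave 1-Lipschitz function $f$ on $\mathbb B$ and $T$ requests. Request $i$ has versions $X_{i,1},\dots,X_{i,k}$, which are nonempty compact subsets of $\mathbb B$. At step $t$ a request $i_t$ arrives and the opponent chooses $y_t\in[k]$. The algorithm sees $A_t=X_{i_t,y_t}$ and picks $v_t\in A_t$. Its aim is to maximize $f(\bar v)$, where $\bar v=\frac1T\sum_t v_t$.

The opponent may use the instance, the history, $i_t$ and private randomness. It does not see future arrivals.

### 2.1 Stochastic Input Models

In the RP model, $(i_1,\dots,i_T)$ is a uniformly random permutation of $[T]$. In the IID model, the $i_t$ are independent and uniform in $[T]$.

### 2.2 Benchmarks

For $y\in[k]^T$, let $\mathrm{OPT}(y)$ be the maximum of $f(\frac1T\sum_i v_i)$ over $v_i\in\operatorname{conv}X_{i,y_i}$. In both models the benchmark is $\mathrm{OPT}=\min_y \mathrm{OPT}(y)$.

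In our lower bounds, $\mathrm{OPT}(y)$ is the same for every $y$ and is attained without taking convex hulls. They therefore also hold against the hindsight optimum of the realized input.

### 2.3 Performance Measures

The average regret is $\text{avg-regret}(T)=\mathrm{OPT}-f(\bar v)$.

In the *feasibility problem*, $f=-\operatorname{dist}(\cdot,S)$ for a closed convex set $S\subseteq\mathbb B$, and the instance is *always feasible*: $\mathrm{OPT}(y)=0$ for all $y$. The regret is then $\operatorname{dist}(\bar v,S)$. A constraint together with a target value for a concave objective is again a feasibility problem.

### 2.4 Main Results

**Theorem 1.** *Consider the Euclidean norm and $k\ge2$. Put $\lambda=\min\{\log k,d\}$ and*
$$\Psi(T)=\min\left\{\Big(\frac{\lambda}{T}\Big)^{1/3},\ \frac{(\lambda d)^{1/4}}{\sqrt T}\right\}.\tag{1}$$

*(a) Algorithm 1 has expected average regret $O(T^{-1/2})$ in the IID model and $O(\Psi(T))$ in the RP model.*

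*(b) For all $d\ge128$ and $T\ge2^{11}$, there are an always feasible instance with $S=\{0\}$ and an opponent against which every algorithm has expected average regret $\Omega(\min\{1,\Psi(T)\})$ in the RP model.*

**Online packing.** Here an option is a pair $(r,v)\in[0,1]\times[0,1]^d$, consisting of a reward and a consumption vector. Every version contains the rejection option $(0,0)$. The total consumption of each resource must be at most $B$, where $1\le B\le T$. For packing, $\mathrm{OPT}(y)$ denotes the optimal *total* fractional reward, and $\mathrm{OPT}=\min_y\mathrm{OPT}(y)$. The competitive ratio is the expected reward divided by $\mathrm{OPT}$.

**Theorem 2.** *Let $B'=\min\{B,\mathrm{OPT}\}$.*

*(a) Given $Z$ with $\mathrm{OPT}/B\le Z\le O(\mathrm{OPT}/B)$, Algorithm 2 has competitive ratio $1-O(\sqrt{\log(2d)/B})$ in the IID model and $1-O(\sqrt{d/B'})$ in the RP model, for every $k$.*

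*(b) For all $d,B\ge130$, there are an instance with $k=2$ and $\mathrm{OPT}\ge B$ and an opponent against which every algorithm has competitive ratio $1-\Omega(\min\{1,\sqrt{d/B}\})$ in the RP model.*

Both lower bounds hold even if the algorithm is told the instance and the whole arrival order in advance.

## 3 Preliminaries

### 3.1 Fenchel duality

Let $W$ be the unit ball of the dual norm $\|\cdot\|_*$. Put $F=-f$ and $F^*(\theta)=\max_{x\in\mathbb B}\{\theta\cdot x-F(x)\}$, and let $x(\theta)$ be a maximizer. Since $F$ is convex and 1-Lipschitz,
$$F(x)=\max_{\theta\in W}\{\theta\cdot x-F^*(\theta)\}\qquad(x\in\mathbb B).\tag{2}$$

### 3.2 Online Learning

Let $\kappa\ge1$ be such that, for every horizon $m$, some deterministic online learner with plays $\theta_t\in W$ guarantees
$$\max_{\theta\in W}\sum_{t=1}^m u_t\cdot(\theta-\theta_t)\le\sqrt{\kappa m}\qquad\text{whenever all }\|u_t\|\le2.\tag{3}$$
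Here $\theta_t$ depends only on $u_1,\dots,u_{t-1}$. Feeding the learner supergradients gives the same regret bound for concave gains. Mirror descent gives $\kappa=O(1)$ for the Euclidean norm and $\kappa=O(\log 2d)$ for $\ell_\infty$ [16].

For $n$ experts with gains in $[0,1]$ and a parameter $\eta\le1/2$, multiplicative weights has, at every time, total gain at least $(1-\eta)G-(\ln n)/\eta$, where $G$ is the total gain of the best expert so far [5].

## 4 Feasibility Problem

This section proves Theorem 1(b). We describe the construction without coordinates, because Section 6 uses it with a different scaling.

Let $h,g,N,c$ be positive integers with $2hg\le N$, and put $m=64h$ and $q=hg$. On $\mathbb R^m$ write $\langle x,z\rangle=\frac1m\sum_jx_jz_j$ and $|z|^2=\langle z,z\rangle$. Choose vectors $\alpha_\omega\in\{\pm1\}^m$, indexed by $\omega\in\{0,1\}^h$, such that
$$|\langle\alpha_\omega,\alpha_{\omega'}\rangle|\le\tfrac14\qquad(\omega\ne\omega').$$
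By Hoeffding's inequality, a random choice fails with probability at most $4^he^{-m/32}<1$.

The vectors of our instance are *affine functions* on $\mathbb R^m$, which form a space of dimension $m+1$. They come from two sources.

**Switches** belong to the opponent. There are $c$ switches of each type $(j,\sigma)\in[m]\times\{\pm1\}$. A switch contributes $0$ when off. When on, it contributes
$$z\mapsto w\,(\sigma z_j-\tfrac12),\qquad w=\frac{3q}{mc}.$$

**Helpers** belong to the algorithm. There are $N$ of them. Fix $2h$ disjoint groups $G_s^0,G_s^1$ ($s\in[h]$) of $g$ helpers each, and let $P_\omega=\bigcup_sG_s^{\omega_s}$, a set of size $q$. With $a=3q/(4N)$, helper $i$ contributes a vector from the closed convex set
$$C_i=\Big\{v:\ v(0)\ge0,\quad v(\pm\alpha_\omega)\ge-a-\tfrac34\mathbf 1[i\in P_\omega]\ \text{ for all }\omega\Big\}.$$

Offline, the helpers can cancel any setting of the switches. Define
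$$D_i=\operatorname{conv}\Big(\{0\}\cup\big\{\tfrac14\pm\langle\alpha_\omega,\cdot\rangle:\ i\in P_\omega\big\}\Big).$$

**Lemma 3.** *Let $Y$ be the total contribution of the switches in any setting. There are $p_i\in D_i$ such that*
$$v_i=p_i-\frac1N\Big(Y+\sum_{i'}p_{i'}\Big)$$
*lies in $C_i$ for every $i$. These vectors satisfy $Y+\sum_iv_i=0$.*

*Proof.* Let $K=\operatorname{conv}\{\pm\alpha_\omega\}$. We look for $p_i\in D_i$ and $u\in\mathbb R^m$ with $|u|\le1$ such that
$$Y(z)+\sum_ip_i(z)+\tfrac{3q}4\langle u,z\rangle\le0\qquad\text{for all }z\in K.\tag{4}$$
The left side is affine in $z$ and affine in $(p,u)$. By the minimax theorem, it suffices to satisfy (4) for each $z\in K$ separately.

Let $r=|z|\le1$. Since $(x-\frac12)_+\le x^2/2$,
$$Y(z)\le\frac{3q}m\sum_j\big(|z_j|-\tfrac12\big)_+\le\tfrac{3q}2r^2 .$$
Choose $u$ with $\langle u,z\rangle=-r$. If $r\le\frac12$, then $p_i=0$ works.

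Otherwise, note that $z$ is a convex combination of the $\pm\alpha_\omega$ and $\langle z,z\rangle=r^2$. So some $\alpha=\pm\alpha_\omega$ has $\langle\alpha,z\rangle\ge r^2$. Take $p_i=\frac14-\langle\alpha,\cdot\rangle$ for $i\in P_\omega$, and $p_i=0$ for the other helpers. The left side of (4) is at most
$$\tfrac{3q}2r^2+q\big(\tfrac14-r^2\big)-\tfrac{3q}4r=\tfrac q4(2r-1)(r-1)\le0 .$$

Now fix $(p,u)$ satisfying (4). Then $v_i\ge p_i+a\langle u,\cdot\rangle$ on $K$. Every $p_i\in D_i$ has $p_i(0)\ge0$ and, by near orthogonality, $p_i(\pm\alpha_\omega)\ge-\frac34\mathbf 1[i\in P_\omega]$. Hence $v_i\in C_i$. ∎

Online, they cannot.

**Lemma 4.** *Attach each switch and each helper to one of an even number of requests, with distinct helpers on distinct requests. Let the requests arrive in random order, and let each contribution be decided when its request arrives. The opponent has a strategy, which produces a random $\alpha\in\{\pm1\}^m$, such that for every algorithm the sum $V$ of all contributions satisfies*
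$$\mathbb E\,V(\alpha)\ge h\sqrt g/8 .$$

*Proof.* The opponent keeps all switches off during the first half. It then knows the set $R$ of remaining requests. It picks $\omega$ minimizing $|P_\omega\cap R|$, and sets $\alpha=\pm\alpha_\omega$ by a fair coin. In the second half it turns on a switch of type $(j,\sigma)$ exactly when $\sigma\alpha_j=1$.

Let $V_1$ be the sum of the contributions in the first half. It is affine and is determined before the coin is tossed. So $\mathbb E\,V_1(\alpha)=\mathbb E\,V_1(0)\ge0$.

Each of the $2mc$ switches is turned on with probability $1/4$, and then has value $w/2$ at $\alpha$. In expectation the switches contribute $3q/4$.

The helpers in $R$ contribute at least $-aN/2-\frac34\mathbb E|P_\omega\cap R|$ in expectation, and $aN/2=3q/8$. Altogether,
$$\mathbb E\,V(\alpha)\ge\frac34\Big(\frac q2-\mathbb E|P_\omega\cap R|\Big)=\frac38\sum_{s=1}^h\mathbb E\,\Big|\,|G_s^0\cap R|-|G_s^1\cap R|\,\Big| .$$
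The equality uses $|P_\omega\cap R|=\sum_s\min\{|G_s^0\cap R|,|G_s^1\cap R|\}$.

Match $G_s^0$ with $G_s^1$. Each matched pair is split by $R$ with probability at least $1/2$. Given that a particular set of $n\le g$ pairs is split, the difference above is a sum of $n$ independent signs. By Khintchine's inequality [18], its mean absolute value is at least $\sqrt{n/2}\ge n/\sqrt{2g}$. Each term of the sum is therefore at least $\sqrt{g/8}$, and $3/(8\sqrt8)>1/8$. ∎

**Proof of Theorem 1(b).** Put $L=\min\{\lambda,T\}$ and $m^*=\min\{d,T^{2/3}L^{1/3}\}$. Then $\max\{128,L\}\le m^*\le T$ and
$$(m^*L)^{1/4}/\sqrt T=\min\{1,\Psi(T)\}.$$

Let $N$, $m$ and $\ell$ be the largest powers of two with $N\le T$, $m\le m^*/2$ and $\ell\le\min\{L,m\}$. Thus $N\ge T/2$, $m\ge m^*/4$, $\ell\ge L/4$, and $2m$ divides $N$. Set
$$h=\frac m{64},\qquad g=\Big\lfloor\frac{N\sqrt{\ell/m}}{2h}\Big\rfloor,\qquad c=\frac{N\ell}{2m}.$$
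The number inside the floor is $32N\sqrt\ell/m^{3/2}\ge1$. It follows that
$$2hg\le N,\qquad w\le\frac3{\sqrt{m\ell}},\qquad h\sqrt g\ge\frac1{16}\sqrt N\,(m\ell)^{1/4}.$$

Identify $v(z)=v_0+m^{-1/2}\sum_jv_jz_j$ with $(v_0,\dots,v_m)\in\mathbb R^{m+1}\subseteq\mathbb R^d$. Then $v(\alpha)\le\sqrt2\|v\|_2$ for every sign vector $\alpha$, and elements of $D_i$ have norm at most $5/4$.

Split $[m]$ into blocks of size $\ell$. Request $i\le N$ carries helper $i$ and the $\ell$ switches $(j,\sigma)$ given by one block and one sign. Every pair of block and sign is used equally often, which gives $c$ switches of each type.

The versions of request $i$ are the $2^\ell\le k$ settings of its switches, repeated if necessary. The total $y$ of a setting has norm at most $w\sqrt{m\ell}+w\ell/2\le 9/2$. Its option set is
$$\tfrac1{12}\big(y+(C_i\cap7\mathbb B)\big)\subseteq\mathbb B .$$
The other $T-N$ requests offer only $0$.

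The vectors of Lemma 3 have norm at most $\frac54+\frac92+\frac54=7$. So the instance is always feasible for $S=\{0\}$. Applying Lemma 4 to the relative order of requests $1,\dots,N$ gives
$$\mathbb E\|\bar v\|_2\ge\frac{h\sqrt g}{96\sqrt2\,T}=\Omega\Big(\frac{(m^*L)^{1/4}}{\sqrt T}\Big).\qquad∎$$

**Remark 1 [The $\ell_\infty$ norm].** Kashin's theorem [13], in dual form, gives a linear map $Q:\mathbb R^{2n}\to\mathbb R^n$ with $\mathbb B_2^n\subseteq Q[-1,1]^{2n}\subseteq C\,\mathbb B_2^n$. Take the instance above in dimension $n=T$, and replace each option set, and $S$, by its preimage in the cube. The instance stays always feasible, and $\|Q\bar v\|_2$ is at most $C$ times the $\ell_\infty$ distance of $\bar v$ from the new target. So for $\ell_\infty$ and $d=2T$, the RP regret is $\Omega(\min\{1,(\log k/T)^{1/3}\})$. By Theorem 5 below, the IID regret is $O(\sqrt{\log T/T})$.

## 5 Online stochastic convex programming

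We use the algorithm of [2], written for a single objective. It does not need to know $k$ or the versions that were not presented.

**Algorithm 1 (Agrawal and Devanur).** For $t=1,\dots,T$:

1. Get $\theta_t$ from the learner of (3), and pick $v_t\in\arg\min_{v\in A_t}\theta_t\cdot v$.
2. Give the learner the gain $g_t(\theta)=\theta\cdot v_t-F^*(\theta)$.

The following theorem contains Theorem 1(a).

**Theorem 5.** *For any norm and $k\ge2$, define $\Psi$ by (1) with $\lambda=\min\{\kappa\log k,d\}$. Algorithm 1 has expected average regret at most $\sqrt{\kappa/T}$ in the IID model, and at most $\sqrt{\kappa/T}+O(\Psi(T))$ in the RP model.*

The proof rests on the following substitute for concavity.

**Definition 2.** A function $\phi:W\to\mathbb R$ is *$k$-branched* if for every $\eta\in W$ there are vectors $u_1,\dots,u_k$ of norm at most 2 with
$$\phi(\theta)\le\phi(\eta)+\max_y u_y\cdot(\theta-\eta)\qquad\text{for all }\theta\in W.$$
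We fix one such list for each $\eta$. A $k$-branched function is 2-Lipschitz for $\|\cdot\|_*$, so it varies by at most 4 on $W$.

*Proof of Theorem 5.* Define
$$\phi_i(\theta)=\max_{y\in[k]}\ \min_{v\in X_{i,y}}\theta\cdot v-F^*(\theta).$$
This function is $k$-branched: take $u_y=v_y-x(\eta)$, where $v_y$ minimizes $\eta\cdot v$ over $X_{i,y}$.

Given $\theta$, let $y\in[k]^T$ collect the maximizing versions, and let $x$ be the average vector attaining $\mathrm{OPT}(y)$. Then
$$\frac1T\sum_i\phi_i(\theta)\le\theta\cdot x-F^*(\theta)\le F(x)\le-\mathrm{OPT}.\tag{5}$$

Whatever the opponent does, $g_t(\theta_t)\le\phi_{i_t}(\theta_t)$. By (2) and (3),
$$T\,F(\bar v)=\max_{\theta\in W}\sum_tg_t(\theta)\le\sum_t\phi_{i_t}(\theta_t)+\sqrt{\kappa T}.$$

In the IID model $i_t$ is independent of $\theta_t$, so (5) finishes the proof.

In the RP model, $i_t$ is uniform, given the history, in the set $R$ of the $n=T-t+1$ remaining requests. Hence
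$$\mathbb E\,\phi_{i_t}(\theta_t)\le\mathbb E\max_{\theta\in W}\frac1n\sum_{i\in R}\phi_i(\theta)\le-\mathrm{OPT}+C\,\Psi(n),$$
by (5) and Lemma 6 below. Finally, $\sum_{n\le T}\Psi(n)\le2T\,\Psi(T)$. ∎

**Lemma 6.** *Let $\phi_1,\dots,\phi_T$ be $k$-branched, and let $R$ be a uniformly random $n$-subset of $[T]$. Then*
$$\mathbb E\max_{\theta\in W}\frac1n\sum_{i\in R}\phi_i(\theta)\le\max_{\theta\in W}\frac1T\sum_{i=1}^T\phi_i(\theta)+C\,\Psi(n).$$

To prove this, we first show that any point can be replaced by one with a short description, at which the functions are on average hardly smaller. They may be much larger there. For a finite list of functions, $P$ denotes the average over the list, and $\phi_\theta$ denotes the list of values at $\theta$.

**Lemma 7.** *Fix a finite list of $k$-branched functions and an integer $m\ge1$. There is a random map $\pi_m:W\to W$, whose range always has at most $(k+1)^m$ points, such that for every $\theta\in W$,*
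$$\mathbb E\,P\big(\phi_\theta-\phi_{\pi_m(\theta)}\big)_+\le\sqrt{\kappa/m}.$$
*The map $\pi_1$ is constant and not random.*

*Proof.* Draw independent uniform indices $s_1,\dots,s_m$ from the list, and an independent uniform $\tau\in[m]$.

Given $\theta$, run the learner of (3) for $m$ rounds. When it plays $\eta_t$, form the list of Definition 2 for $\phi_{s_t}$ at $\eta_t$, and add the vector $0$. Feed the learner the member $u_t$ that maximizes $u_t\cdot(\theta-\eta_t)$. Set $\pi_m(\theta)=\eta_\tau$.

For fixed draws, the run depends on $\theta$ only through $m$ choices among $k+1$ alternatives. This bounds the range. Moreover,
$$\sum_t\big(\phi_{s_t}(\theta)-\phi_{s_t}(\eta_t)\big)_+\le\sum_tu_t\cdot(\theta-\eta_t)\le\sqrt{\kappa m}.$$
Since $s_t$ is independent of $\eta_t$, taking expectations and dividing by $m$ gives the claim. For $m=1$ the output is the learner's first play. ∎

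**Proof of Lemma 6.**

*Step 1: reduction to a random half.* Let $M(n)$ be the left side of the lemma when the $n$ indices are drawn with replacement. By Fact A.1 it suffices to bound $M(n)$. As $n\to\infty$, $M(n)$ tends to $\max_\theta\frac1T\sum_i\phi_i(\theta)$. Also $\Psi(2n)\le2^{-1/3}\Psi(n)$. So it is enough to prove $M(n)\le M(2n)+C\Psi(n)$.

Condition on $2n$ draws, and name them $\phi_i,\phi_i'$ for $i\le n$. Let $P$ be the average over these $2n$ functions. Select one function from each pair by independent uniform signs $\sigma_i$. The average of the selected functions at $\theta$ is $P\phi_\theta+U(\theta)$, where
$$U(\theta)=\frac1{2n}\sum_i\sigma_i\big(\phi_i(\theta)-\phi_i'(\theta)\big).$$
Let $\hat\theta$ maximize this average. We must show that
$$\Delta:=\mathbb E\big[P\phi_{\hat\theta}+U(\hat\theta)\big]-\max_\theta P\phi_\theta\le C\Psi(n).$$
Comparing $\hat\theta$ with a fixed point gives $\Delta\le4$. So we may assume $n\ge\lambda$.

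Write $\rho(\theta,\eta)=P|\phi_\theta-\phi_\eta|$. For a random point $\xi$, write
$$\Gamma(\xi)=\max_\theta P\phi_\theta-\mathbb E\,P\phi_\xi\ge0 .$$

All maps from Lemma 7 used below are independent of each other and of $\sigma$. Suppose that a random pair $(\xi,\xi')$ takes at most $e^H$ values once those maps are fixed, where $H\ge1$, and that $\|\xi-\xi'\|_*\le r$. The vector of coefficients of $\sigma$ in $U(\xi)-U(\xi')$ has squared Euclidean norm at most $P(\phi_\xi-\phi_{\xi'})^2/n\le2r\rho(\xi,\xi')/n$. Fact A.2 gives
$$\mathbb E\big[U(\xi)-U(\xi')\big]\le C\sqrt{\frac{r\,H\ \mathbb E\rho(\xi,\xi')}{n}}.\tag{6}$$

*Step 2: a chain of one-sided approximations.* Given $H\ge\log k$, let $J$ be the largest integer with $4^J\log k\le H$. Put $\delta_j=2^{-j}\sqrt\kappa$ and $\delta=\delta_J$, so that $\delta\le2\sqrt{\kappa\log k/H}$.

For a random point $\xi$, let $\xi_j=\pi_{4^j}(\xi)$ for $0\le j\le J$, using fresh maps. From $|x|=2x_+-x$ and Lemma 7,
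$$\mathbb E\rho(\xi,\xi_j)\le2\delta_j+\mathbb E\,P(\phi_{\xi_j}-\phi_\xi)\le2\delta_j+\Gamma(\xi).\tag{7}$$
Thus the approximation is two-sided when $\xi$ is nearly optimal for $P$.

The point $\xi_0$ is not random, so $\mathbb E\,U(\xi_0)=0$. Apply (6) to each pair $(\xi_j,\xi_{j-1})$, using (7) and the triangle inequality. This gives
$$\mathbb E\,U(\xi_J)\le C\sum_{j=1}^J\sqrt{\frac{(\delta_j+\Gamma(\xi))\,4^j\log k}n}\le C\sqrt{\frac{(\delta+\Gamma(\xi))H}n},\tag{8}$$
because consecutive terms grow by a factor of at least $\sqrt2$.

*Step 3: the case $d^3>\lambda n^2$.* Here $\Psi(n)=(\lambda/n)^{1/3}$. Since $n\ge\lambda$, we have $d>\lambda$, and so $\lambda=\kappa\log k$. Take $H=\lambda^{1/3}n^{2/3}\ge\log k$, and let $\xi=\pi_{4^J}(\hat\theta)$.

The average of a nonnegative list over the selected half is at most twice its $P$-average. So Lemma 7 shows that replacing $\hat\theta$ by $\xi$ loses at most $2\delta$ in expectation:
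$$\Delta\le2\delta-\Gamma(\xi)+\mathbb E\,U(\xi).$$
Apply Step 2 to $\xi$. The pair $(\xi,\xi_J)$ takes at most $e^{CH}$ values given the maps. By (6), (7) and (8),
$$\Delta\le2\delta-\Gamma(\xi)+C\sqrt{\frac{(\delta+\Gamma(\xi))H}n}\le3\delta+\frac{CH}n\le C\Big(\frac\lambda n\Big)^{1/3}.$$

*Step 4: the case $d^3\le\lambda n^2$.* Here $\Psi(n)=(\lambda d)^{1/4}/\sqrt n$ and $d/n\le\Psi(n)$. Put $\xi=\hat\theta$ and $\beta=4\sqrt{\lambda/d}+\Gamma(\hat\theta)$.

If $\kappa\log k\le d$, apply Step 2 with $H=d$. Otherwise $\lambda=d$, and we take $J=0$ and use $\rho\le4$. In both cases $\xi_J$ takes at most $e^{Cd}$ values given the maps, and
$$\mathbb E\rho(\hat\theta,\xi_J)\le\beta,\qquad\mathbb E\,U(\xi_J)\le C\sqrt{\beta d/n}.$$

For each $s\ge0$, cover $W$ by at most $e^{C(s+1)d}$ compact subsets of diameter at most $2^{-s}$, by the usual volume argument. In the first subset that contains $\hat\theta$, let $\eta_s$ minimize $\rho(\cdot,\xi_J)$. Break ties by a rule that depends only on the subset and on $\xi_J$. Put $\eta_{-1}=\xi_J$. Then $\eta_s\to\hat\theta$ uniformly, and for $s\ge0$,
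$$\|\eta_s-\eta_{s-1}\|_*\le3\cdot2^{-s},\qquad\rho(\eta_s,\eta_{s-1})\le2\rho(\hat\theta,\xi_J).$$
The pair $(\eta_s,\eta_{s-1})$ takes at most $e^{C(s+1)d}$ values given the maps. Since $\sum_s\sqrt{2^{-s}(s+1)}<\infty$, summing (6) over $s$ gives $\mathbb E\,U(\hat\theta)\le C\sqrt{\beta d/n}$. Therefore
$$\Delta\le-\Gamma(\hat\theta)+C\sqrt{\frac{\beta d}n}\le C\,\frac{(\lambda d)^{1/4}}{\sqrt n}+\frac{Cd}n\le C\,\Psi(n).\qquad∎$$

**Remark 2 [Blackwell's theorem in random order].** Let request $i$ be a game. The algorithm picks $x$ from a compact set, the opponent replies with $y\in[k]$, and the outcome $G_i(x,y)\in\mathbb B$ is continuous in $x$. Put
$$\phi_i(\theta)=\min_x\max_y\theta\cdot G_i(x,y)-\max_{s\in S}\theta\cdot s .$$
This function is $k$-branched, as one sees by fixing the optimal $x$ and $s$ at $\eta$. Blackwell's halfspace condition for the average game says that $\sum_i\phi_i\le0$ on $W$. Under this condition, playing the minimax action for $\theta_t$ gives the bounds of Theorem 5 for $\operatorname{dist}(\bar v,S)$, by the same proof. Definition 1 is the case in which $x$ lists a reply to each version, so the Euclidean bound is optimal for games as well.

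## 6 Online stochastic packing

The algorithm is again that of [2], with the parameter $Z$ given.

**Algorithm 2 (Agrawal and Devanur).** Run multiplicative weights on experts $0,\dots,d$ with $\eta=\min\{\frac12,\sqrt{\ln(d+1)/B}\}$. For $t=1,\dots,T$:

1. Let $\theta_t$ be the vector of probabilities of experts $1,\dots,d$. Pick $(r_t,v_t)\in A_t$ maximizing $r-Z\theta_t\cdot v$.
2. Give expert $j\ge1$ the gain $v_{t,j}$, and expert $0$ the gain $B/T$.
3. If the total consumption of some resource exceeds $B-1$, reject all later requests.

The budgets are never exceeded. For a price vector $\mu\ge0$, define
$$\beta_i(\mu)=\min_y\max_{(r,v)\in X_{i,y}}(r-\mu\cdot v),\qquad \psi_i(\mu)=\beta_i(\mu)+\frac BT\|\mu\|_1-\frac{\mathrm{OPT}}T .$$
The function $\beta_i$ takes values in $[0,1]$, is nonincreasing, and is 1-Lipschitz for $\|\cdot\|_1$. Weak LP duality for the minimizing versions gives $\sum_i\psi_i(\mu)\ge0$.

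**Lemma 8.** *Let $b=\mathrm{OPT}/T$, and let $R$ be a uniformly random $n$-subset of $[T]$. Then*
$$\mathbb E\max_{\mu\ge0,\ \|\mu\|_1\le Z}\Big(-\frac1n\sum_{i\in R}\psi_i(\mu)\Big)_+\le C\sqrt{\frac{b\,d\log(Z+2)}n}.$$

*Proof.* Write $P$ and $P_R$ for the averages over $[T]$ and $R$. Let $\gamma\in(0,1]$. Since $P\psi(\mu)\ge0$,
$$-P_R\psi(\mu)\le\gamma b+\big[(1-\gamma)P\beta(\mu)-P_R\beta(\mu)\big].$$

Let $\mu^s$ be $\mu$ with each coordinate rounded up to a multiple of $2^{-s}/d$. Then
$$\beta(\mu)=\beta(\mu^0)+\sum_{s\ge1}\big(\beta(\mu^s)-\beta(\mu^{s-1})\big).$$
Term $s$ takes values in $[0,2^{1-s}]$. It is determined by $\mu^s$, which has at most $(e(2^sZ+2))^d$ possible values.

Apply Fact A.3 to each term and sum over $s$. This bounds the expectation in the lemma by
$$\gamma b+\frac{Cd\log(Z+2)}{\gamma n}.$$
Take $\gamma=\sqrt{d\log(Z+2)/(bn)}$ if this is at most 1. Otherwise use $-\psi_i\le b$. ∎

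**Proof of Theorem 2(a).** We may assume $B\ge4\ln(d+1)$, since otherwise the claims are vacuous. Let $\tau$ be the step at which the algorithm stops, or $T$ if it never does. At time $\tau$ some expert has gain at least $B-1$. Hence
$$\sum_{t\le\tau}\Big[\theta_t\cdot v_t+(1-\|\theta_t\|_1)\frac BT\Big]\ge B-E,\qquad E=O\big(\sqrt{B\log 2d}\big).$$
Also $r_t\ge\beta_{i_t}(Z\theta_t)+Z\theta_t\cdot v_t$. Summing over $t\le\tau$ gives
$$\sum_{t\le\tau}r_t\ge\mathrm{OPT}+(ZB-\mathrm{OPT})\Big(1-\frac\tau T\Big)-ZE+\sum_{t\le\tau}\psi_{i_t}(Z\theta_t).$$
The second term is nonnegative, and $ZE=O(\mathrm{OPT}\sqrt{\log(2d)/B})$.

The event $t\le\tau$ and the vector $\theta_t$ are determined before step $t$. In the IID model, the last sum therefore has nonnegative expectation. In the RP model, apply Lemma 8 to the set of remaining requests at each step. The expectation of the last sum is at least
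$$-C\sum_{n\le T}\sqrt{\frac{bd\log(Z+2)}n}\ge-C\,\mathrm{OPT}\sqrt{\frac{d\log(Z+2)}{\mathrm{OPT}}}.$$
Finally, $\log(Z+2)=O(1+\mathrm{OPT}/B)$, so $\log(Z+2)/\mathrm{OPT}=O(1/B')$. ∎

For the lower bound we give every switch its own request, with a small reward and sparse consumption. Packing allows many more such requests than the budget, so the opponent has about $d$ bits for each helper.

**Proof of Theorem 2(b).** Let $h=\lfloor\min\{d,B\}/130\rfloor$ and $m=64h$. Let $N$ be the least multiple of $2h$ with $N\ge B$. Use the construction of Section 4 with $g=N/(2h)$ and $c=N/2$, so that $q=N/2$ and $w=3/m$.

This time identify $v(z)=v_0+\frac1m\sum_jv_jz_j$ with $(v_0,\dots,v_m)$. A switch of type $(j,\sigma)$ that is on equals $3\sigma e_j-\frac3{2m}e_0$. We have $\|Y\|_\infty\le3N/2$ for every setting, and $\|p\|_\infty\le1$ for $p\in D_i$. So the vectors of Lemma 3 lie in $[-4,4]^{m+1}$.

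There are $T=N(m+1)$ requests, one for each helper and one for each switch. Each has a *size* $u\in\mathbb R^{m+1}$.

- Helper $i$ has $u=\mathbf 1$. It can be served with any $v\in C_i\cap[-4,4]^{m+1}$. Its two versions coincide.
- A switch of type $(j,\sigma)$ has $u=e_j+e_0/m$. Its versions are "off" and "on", and it can be served only with the corresponding vector $v$.

In all cases $|v_j|\le4u_j$ and $u_0=\frac1m\sum_{j\ge1}u_j$. The sizes add up to $2N$ in every coordinate.

There are $2(m+1)\le d$ resources $(j,\pm)$, for $0\le j\le m$. Serving a request with $v$ earns $u_0$ and consumes
$$\frac B{2N}\Big(u_j\pm\frac{v_j}4\Big)\in[0,1]$$
of resource $(j,\pm)$. Any request may be rejected. For every choice of versions, Lemma 3 serves all requests with load exactly $B$ on each resource. So $\mathrm{OPT}(y)=2N$ for all $y$.

Now run any algorithm against the opponent of Lemma 4. Let $\bar u$ be the total size of the rejected requests, so that the lost reward is $\bar u_0$. The two budgets for $(j,\pm)$ force the sum $V'$ of the served vectors to satisfy $|V_j'|\le4\bar u_j$.

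Assign $0\in C_i$ to each rejected helper, and its prescribed vector to each rejected switch. This is an online play of the game in Lemma 4, and its sum satisfies $|V_j|\le8\bar u_j$. Therefore
$$V(\alpha)\le8\Big(\bar u_0+\frac1m\sum_{j\ge1}\bar u_j\Big)=16\,\bar u_0 .$$
By Lemma 4, the expected fraction of $\mathrm{OPT}$ that is lost is at least
$$\frac{h\sqrt g}{128\cdot2N}=\frac1{512\sqrt g}\ge\frac1{512}\sqrt{\frac hB}=\Omega\Big(\min\Big\{1,\sqrt{\frac dB}\Big\}\Big).\qquad∎$$

**Remark 3 [What remains open].** For $\ell_\infty$ in high dimension, Theorem 5 and Remark 1 differ by a factor $(\log d)^{1/3}$. Also, the sets $C_i$ are described by exponentially many inequalities. The model of [2] permits this, but we do not know whether the separations persist when best responses can be computed in polynomial time.

## A Concentration Inequalities

**Fact A.1 (Hoeffding's comparison [12]).** *Let $R$ be a uniformly random $n$-subset of $[T]$. Let $\nu\in\mathbb R^T$ count the multiplicities in $n$ independent uniform draws from $[T]$. For every convex $\Phi:\mathbb R^T\to\mathbb R$, we have $\mathbb E\,\Phi(\mathbf 1_R)\le\mathbb E\,\Phi(\nu)$.*

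*Proof.* Extend the set of distinct draws to an $n$-set $R$ uniformly at random. By symmetry, $R$ is uniform and $\mathbb E[\nu\mid R]=\mathbf 1_R$. Apply Jensen's inequality. ∎

**Fact A.2.** *Let $\sigma$ be uniform in $\{\pm1\}^n$. Let $\mathcal A\subset\mathbb R^n$ be a random set, independent of $\sigma$, with $|\mathcal A|\le e^H$ and $H\ge1$. Every random $a\in\mathcal A$ satisfies $\mathbb E[\sigma\cdot a]\le C\sqrt{H\,\mathbb E\|a\|_2^2}$.*

*Proof.* Let $M$ be the maximum of $(\sigma\cdot a')^2/\|a'\|_2^2$ over nonzero $a'\in\mathcal A$. Hoeffding's inequality and a union bound give $\Pr[M>x]\le2e^{H-x/2}$, so $\mathbb EM\le CH$. Now use $\sigma\cdot a\le\sqrt M\,\|a\|_2$ and the Cauchy–Schwarz inequality. ∎

**Fact A.3.** *Let $\mathcal U$ be a set of at most $e^H$ functions $[T]\to[0,c]$, and let $\gamma\in(0,1]$. With $P$ and $P_R$ as in Lemma 8,*
$$\mathbb E\max_{u\in\mathcal U}\big((1-\gamma)Pu-P_Ru\big)_+\le\frac{c\,(H+1)}{\gamma n}.$$

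*Proof.* For $x\ge0$ we have $e^{-x}\le1-x+x^2/2$. This gives $Pe^{-\gamma u/c}\le\exp(-\gamma(1-\gamma)Pu/c)$. By Fact A.1,
$$\mathbb E\exp\Big(\frac{\gamma n}c\big[(1-\gamma)Pu-P_Ru\big]\Big)\le1.$$
Sum this over $\mathcal U\cup\{0\}$ and apply Jensen's inequality. ∎
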